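# A Complexity Dichotomy for the Estimation of Non-Parametric Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the assortments offered by a firm determine the cost of fitting a non-parametric choice model to its sales data. This problem is NP-hard in general, and efficient algorithms are known under several structural conditions on the assortments. We give a condition that is also necessary. It applies to all sparse structures, which include those with small assortments and those in which each product is offered in few assortments. Let $N$ be the total size of the assortments and $k$ the treewidth of the product–assortment incidence graph. Estimation can be carried out exactly in time $2^{O(k\log k)}N^{O(1)}$. Our main result is a converse. For *every* sparse structure with $k\ge N^{\Omega(1)}$, the polytope of choice probabilities has a face that projects onto a correlation polytope of order $N^{\Omega(1)}$. Hence every linear programming formulation of it has size $2^{N^{\Omega(1)}}$, and estimation on that one structure is as hard as maximum cut on $N^{\Omega(1)}$ vertices. The usual graph minor arguments do not apply, because a product cannot be removed from a single assortment. We instead prove a structure theorem for induced subgraphs, and use the order within a ranking to neutralize the unwanted products that remain.

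## 1 Introduction

A firm that estimates a choice model starts from a list of assortments that it has offered and the sales that each produced. The non-parametric model explains these sales by a probability distribution over rankings of the items. It assumes only that customers are rational, but it is expensive to fit. Ho-Nguyen and Kılınç-Karzan [17] observed that the methods of [4, 14, 28], as well as their own, all rest on the same NP-hard optimization problem over rankings.

NP-hardness says little to a particular firm, since the reduction is free to choose the assortments. The firm's assortments are fixed, and only the sales figures change as data arrive. The relevant question is therefore which collections of assortments admit efficient estimation. Several sufficient conditions are known, and one may hope that other kinds of structure will yield further algorithms. We show that for sparse collections the scope for this is very limited: once the treewidth is polynomially large, no other feature of the collection can make the problem easy.

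### Non-Parametric Choice Models

We use the model of [17]. There are $n$ items, and item 1 is the no-buy option. A *design* $\mathcal A$ is a list of assortments $\mathcal A_1,\dots,\mathcal A_m\subseteq[n]$, each containing item 1. Its *size* is $N:=\sum_j|\mathcal A_j|$. A customer with ranking $\sigma\in S_n$ who is shown $\mathcal A_j$ selects its best-ranked item. We record these selections in a vector $a(\sigma)\in\{0,1\}^N$, where $a_{ij}(\sigma)=1$ if item $i$ is selected from $\mathcal A_j$. The choice probabilities that some distribution over rankings can produce form the *choice polytope*
$$X(\mathcal A):=\operatorname{conv}\{a(\sigma):\sigma\in S_n\}.$$
Estimation amounts to finding a point of $X(\mathcal A)$ closest to the observed choice frequencies.

### Literature

van Ryzin and Vulcano [28] proved that linear optimization over $X(\mathcal A)$ is NP-hard when the design is part of the input. Ho-Nguyen and Kılınç-Karzan [17] gave algorithms for assortments that, apart from a common set of items, are disjoint or overlap along a path. They conjectured that trees can also be handled, and asked for more general tractable structures. Jagabathula and Rusmevichientong [18] solve the problem by dynamic programming on a *choice graph*, with a running time governed by the structure of that graph. Chierichetti et al. [8] give an additive approximation scheme when all assortments of a fixed size are observed. We know of no earlier necessary condition for tractability.

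Treewidth is known to be necessary for tractability in constraint satisfaction [25], in inference for graphical models [7], and for correlation polytopes of graphs [1]. Those proofs discard unwanted edges by making their constraints trivial. Del Pia and Khajavirad [12] treat hypergraphs of bounded rank by allowing each edge to be repeated with several sign patterns, which lets them cancel an unwanted variable. Neither device is available here. We can ignore an assortment, or rank a product last. But a product that is used anywhere competes in every assortment that contains it. We therefore have access only to *induced* subgraphs of the incidence graph.

Korhonen [20] showed that graphs of bounded degree and large treewidth have large grids as induced minors, and Bonnet et al. [6] developed his method further. Without a degree bound this fails, and one of the additional obstructions is the constellation [10]. Chudnovsky et al. [9] proved that treewidth is subpolynomial when a fixed wall and a fixed complete bipartite graph are excluded as induced minors and the clique number is bounded. Theirs is the closest result to our structure theorem. Our reduction needs more: the obstruction must have polynomial size, and must have a form in which rankings can encode a hard problem.

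### Our Contributions

1. We prove that every sparse design of polynomially large treewidth is intractable (Theorem 3.3). The result concerns each individual design and needs no closure assumption on a class of designs. The resulting lower bound for linear programs is unconditional.

2. We complement this with an exact algorithm and a linear program for designs of small treewidth (Theorem 3.1). The technique is standard, and the result includes the tree case conjectured in [17]. The two theorems together classify all sparse classes of designs (Corollary 3.4).

3. The lower bound rests on two tools. The first finds an induced grid minor or a well-spaced constellation of polynomial size in any sparse bipartite graph of polynomial treewidth (Theorem 4.1). The second embeds stable set polytopes in $X(\mathcal A)$ even when the assortments used contain products from other parts of the construction (Lemma 5.1).

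### Outline

Section 2 fixes notation and states the results that we quote. Section 3 presents the dichotomy and examines its assumptions. Section 4 gives the structure theorem, and Section 5 turns its outcomes into hard faces of the choice polytope. Section 6 lists open questions. All proofs are in Appendix A.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. Graphs are simple, and the length of a path is its number of edges. A *tree decomposition* of $G$ assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* $\operatorname{tw}(G)$ is the least possible size of the largest bag, minus one.

A graph is *$d$-degenerate* if each nonempty subgraph has a vertex of degree at most $d$. An *induced minor* is obtained by deleting vertices and contracting edges. A subdivision is *proper* if every edge receives at least one new vertex, and *even* if every edge receives an even number of them, possibly zero. Two paths *touch* if they intersect or are joined by an edge. A *star forest* is a set $F$ of edges whose components are stars, and $G/F$ is obtained by contracting these edges.

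The stable set polytope of a graph $\Gamma$ is $\operatorname{STAB}(\Gamma)$. The *correlation polytope* of order $t$ is
$$\operatorname{COR}(t):=\operatorname{conv}\{(x_ix_j)_{i\le j}:x\in\{0,1\}^t\}.$$
The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. It does not increase on passing to faces or projections.

### 2.2 Estimation and Assortment Structure

The data are a vector $p\in\mathbb R^N$ consisting of one probability distribution on each assortment. As in [4, 17], the *estimation problem* is
$$\rho(p):=\min_x\{\|x-p\|_1:\ x\in X(\mathcal A)\},\tag{1}$$
and the *combinatorial subproblem*, for weights $y\in\mathbb R^N$, is
$$\max_\sigma\{\langle y,a(\sigma)\rangle:\ \sigma\in S_n\}.\tag{2}$$

Let $\mathcal C:=\bigcap_j\mathcal A_j$ be the set of common items, so that $1\in\mathcal C$. We reserve the word *product* for the other items that occur in some assortment. The *incidence graph* $G_{\mathcal A}$ is the bipartite graph joining each product to the assortments that contain it. It has at most $N$ vertices.

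**Condition 2.1 (Sparsity).** A class of designs is *sparse* if at least one of the following holds.

(a) Its incidence graphs are $N^{o(1)}$-degenerate.

(b) For some fixed $s$, none of its incidence graphs contains $K_{s,s}$. That is, no $s$ assortments share $s$ products.

Part (a) holds if every assortment has $N^{o(1)}$ products, however often a product is offered. It also holds if every product lies in $N^{o(1)}$ assortments, however large the assortments are.

### 2.3 Results from the Literature

**Fact 2.1** ([11, 26]). For all sufficiently large $g$, a graph of treewidth at least $g^{10}$ has a $g\times g$ grid minor. Consequently it has a subgraph of maximum degree 3 and treewidth at least $g/3$. Every planar graph on $h$ vertices is a minor of the $14h\times14h$ grid.

**Fact 2.2** ([20]). There is a constant $c$ such that every graph of maximum degree at most $d$ and treewidth at least $c(g^{10}+2^{d^5})$ has the $g\times g$ grid as an induced minor.

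**Fact 2.3** ([23, 27]). A graph of average degree at least $4r$ has an $r$-connected subgraph. In a $10r$-connected graph, any $r$ disjoint pairs of vertices can be joined by vertex-disjoint paths.

**Fact 2.4** ([13]). There is a constant $c$ such that every graph with no $K_{s,s}$ subgraph and average degree at least $r^{cs^3}$ contains an induced subdivision of $K_r$.

**Fact 2.5** ([22]). Consider a CNF formula with $\ell$ clauses, each of two or three literals. By inserting crossover gadgets, one obtains a formula of the same kind with $O(\ell^2)$ clauses and a planar variable–clause incidence graph. Its satisfying assignments, restricted to the original variables, are exactly those of the original formula.

**Fact 2.6** ([15, 19]). $\operatorname{xc}(\operatorname{COR}(t))\ge1.5^t$.

**Fact 2.7** ([3]). Let $f$ be a convex function on an explicitly given polytope of dimension $d$. Suppose that its Lipschitz constant, the diameter of the polytope and the inverse of its inradius are polynomial in $d$. Given an oracle for $f$ with error at most $\epsilon/d$, a randomized algorithm finds an $O(\epsilon)$-optimal point with high probability, in time polynomial in $d$ and $1/\epsilon$.

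## 3 Tractable and Intractable Assortment Structures

### 3.1 Designs of Small Treewidth

**Theorem 3.1.** *Suppose that $\operatorname{tw}(G_{\mathcal A})\le k$, where $k\ge2$, and let $L:=2^{O(k\log k)}|\mathcal C|N$. Then (2) can be solved with $L$ arithmetic operations, and $\operatorname{xc}(X(\mathcal A))\le L$. Moreover, a distribution over rankings that is optimal for (1) can be found in time polynomial in $L$ and the encoding length of $p$.*

**Observation 3.2.** The intersection graph of [17] joins two assortments when they share a product. The assortments containing a given product form a clique in it, and so lie in one bag of any tree decomposition. Hence $\operatorname{tw}(G_{\mathcal A})$ exceeds the treewidth of the intersection graph by at most one. If that graph is a tree, Theorem 3.1 solves (2) with $O(|\mathcal C|N)$ operations, which gives the algorithm conjectured in [17, Section 6]. ∎

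### 3.2 Designs of Large Treewidth

The following is our main result.

**Theorem 3.3.** *For every $\delta\in(0,1]$ and $s\in\mathbb N$ there are $\gamma>0$ and $N_0$ with the following property. Let $\mathcal A$ be any design of size $N\ge N_0$ such that*

- *$\operatorname{tw}(G_{\mathcal A})\ge N^\delta$, and*
- *$G_{\mathcal A}$ is $N^\gamma$-degenerate or has no $K_{s,s}$ subgraph.*

*Then $\operatorname{COR}(\lceil N^\gamma\rceil)$ is a coordinate projection of a face of $X(\mathcal A)$. The face is defined by one inequality with integer coefficients of absolute value at most $(N+1)^2$. In particular,*
$$\operatorname{xc}(X(\mathcal A))\ge1.5^{N^\gamma}.$$

**Corollary 3.4.** *Every sparse class of designs falls into one of two cases.*

*(a) If $\operatorname{tw}(G_{\mathcal A})\le N^{o(1)}$ on the class, then $\operatorname{xc}(X(\mathcal A))\le2^{N^{o(1)}}$. Problems (1) and (2) can be solved exactly in time $2^{N^{o(1)}}$ times a polynomial in the input length.*

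*(b) Otherwise there is $\gamma>0$ such that infinitely many designs in the class have $\operatorname{xc}(X(\mathcal A))\ge1.5^{N^\gamma}$. For each of them, maximum cut on $\lceil N^\gamma\rceil$ vertices reduces to (2) on that design. It also reduces to computing the value of (1) on that design to accuracy $N^{-O(1)}$. The reductions run in polynomial time, given advice of polynomial length that depends only on the design.*

In case (a), neither problem is NP-hard unless the Exponential Time Hypothesis fails. In case (b), suppose that designs of treewidth at least $N^\delta$ occur at sizes $N_1<N_2<\cdots$ with $N_{r+1}\le N_r^{O(1)}$. Then neither problem has a polynomial-time algorithm on the class unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

### 3.3 Discussion of the Assumptions

Theorem 3.3 needs some sparsity assumption.

**Example 3.5.** Let $\mathcal A_j=[j+1]$ for $j\in[n-1]$. The incidence graph has treewidth $\Theta(\sqrt N)$. The choice from $\mathcal A_{j+1}$ is either its new item or the choice from $\mathcal A_j$, and every such sequence of choices occurs. So (2) is a longest path problem in a small acyclic network, and $X(\mathcal A)$ has a formulation of polynomial size. ∎

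The hardness of estimation also depends on the no-buy option.

**Example 3.6.** Suppose that there is no such option, and that the assortments are the edges of a planar grid. The treewidth is again $\Theta(\sqrt N)$. But (2) is now a weighted acyclic subgraph problem in a planar digraph, which is solvable in polynomial time [16]. ∎

Finally, the no-buy coordinates of $X(\mathcal A)$ describe a multilinear optimization problem. One might hope to deduce Theorem 3.3 from the hardness of such problems. A variant of a construction of Pohoata and Davies (see [10]) shows that this cannot work.

**Example 3.7.** Take the assortments $\{1,u_{r,s-1},u_{r,s},h_s\}$ for $r,s\in[g]$. The incidence graph is 3-degenerate and has a $K_{g,g}$ minor, while $N=4g^2$. So Theorem 3.3 applies.

Suppose, however, that $y$ is supported on the no-buy coordinates. Then only the set of products ranked above item 1 matters. If $h_s$ is in this set, column $s$ contributes nothing. Between two consecutive such columns the problem splits into $g$ independent problems on paths. A dynamic program over these columns therefore solves (2) in polynomial time. ∎

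## 4 Induced Substructures Forced by Large Treewidth

Example 3.7 consists of paths together with vertices that are adjacent to many of them. We show that this is the only alternative to a grid. The next definition relaxes the constellations of [10], in which every hub must be adjacent to every path.

**Definition 4.1 (Constellation).** A *constellation* in a bipartite graph $G$ is a pair $(Y,\mathcal P)$. Here $Y$ is a nonempty set of vertices on one side of $G$, called *hubs*. The family $\mathcal P$ consists of induced paths in $G-Y$, no two of which touch.

The *contact graph* joins a hub to a member of $\mathcal P$ when the hub has a neighbor on it. Its average degree is the *density* of the constellation. The constellation is *spaced* if, along each member of $\mathcal P$, neighbors of distinct hubs are at distance more than 20.

**Theorem 4.1.** *For every $\delta\in(0,1]$ there is $\eta>0$ such that the following holds for all large $N$. Let $G$ be an $N^\eta$-degenerate bipartite graph with at most $N$ vertices and $\operatorname{tw}(G)\ge N^\delta$. Then $G$ has a square grid of side at least $N^\eta$ as an induced minor, or a spaced constellation of density at least $N^\eta$.*

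The proof has three steps. The first and main step finds either a constellation or an induced subgraph whose treewidth survives the contraction of stars.

**Lemma 4.2.** *For every $\delta\in(0,1]$ there are $\eta>0$ and $c\in\mathbb N$ such that, for large $N$, every graph $G$ as in Theorem 4.1 has*

*(i) a constellation of density at least $N^\eta$, or*

*(ii) a $c$-degenerate induced subgraph $G'$ with $\operatorname{tw}(G'/F)\ge N^\eta$ for every star forest $F$ of $G'$.*

The second step reduces degrees one star forest at a time. This device comes from [6], building on [20], and is also used in [9].

**Lemma 4.3.** *Lemma 4.2 remains true, with other constants, if (ii) is replaced by an induced subgraph of maximum degree at most $c$ and treewidth at least $N^\eta$.*

The third step moves the hubs apart. It uses random selection of hubs, in the manner of [9, 21].

**Lemma 4.4.** *Let $t$ be a large integer, and let $G$ be a $t$-degenerate bipartite graph with a constellation of density at least $t^6$. Then $G$ has a spaced constellation of density at least $t$, or an induced proper subdivision of a graph of treewidth at least $t$.*

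## 5 Combinatorial Subproblem

### 5.1 Encoding Stable Sets

We represent a vertex of a graph $\Gamma$ by an assortment. The vertex belongs to the stable set when the customer buys nothing from that assortment. We represent an edge by a path that forces a purchase at one of its ends.

**Definition 5.1 (Wiring).** Let $\Gamma$ have no isolated vertices. A *wiring* of $\Gamma$ in $G_{\mathcal A}$ consists of:

- distinct assortments $z_v$ for $v\in V(\Gamma)$, called *probes*;
- for each edge $vw$, a path of length at least 4 from $z_v$ to $z_w$, called a *wire*;
- an inner assortment on each wire, called its *pivot*;
- a label *high* or *low* for each product on a wire.

A *chord* is an edge of $G_{\mathcal A}$ that lies on no wire but whose ends both lie on wires. We require the following.

(W1) Two wires meet only in a common end $z_v$, and possibly in a product that follows $z_v$ on both. No probe is incident with a chord.

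(W2) Along a wire, going from the pivot to either end, no low product comes after a high one.

(W3) If a chord joins a product $i$ to an assortment on a wire $Q$, then $i$ is low, the pivot of $Q$ contains $i$, and all products on $Q$ are high.

Condition (W3) is what neutralizes unwanted products. We force the pivot to choose one of its two neighbors on the wire. This choice beats every unwanted product on the wire, so the other assortments can pass it on towards a probe without interference.

**Lemma 5.1.** *If $G_{\mathcal A}$ contains a wiring of $\Gamma$, then $\operatorname{STAB}(\Gamma)$ is a coordinate projection of a face of $X(\mathcal A)$ obtained by setting some coordinates to zero.*

### 5.2 Constructing Wirings

Both outcomes of Theorem 4.1 contain wirings. For a constellation, the construction depends on whether the hubs are products or assortments.

**Lemma 5.2.** *Let $H$ be a planar graph on $h$ vertices, all of degree 2 or 3. Suppose that $G_{\mathcal A}$ has the $420h\times420h$ grid as an induced minor, or has a spaced constellation of density at least $64h$. Then $G_{\mathcal A}$ contains a wiring of an even subdivision of $H$.*

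It remains to choose $H$. The next lemma is a version of a result of Avis and Tiwary [2]. We prove it in order to have the face in explicit form.

**Lemma 5.3.** *For every $t\ge2$ there is a planar graph $H_t$ with $O(t^4)$ vertices, all of degree 2 or 3, with the following property. For every even subdivision $\Gamma$ of $H_t$, the polytope $\operatorname{COR}(t)$ is a coordinate projection of a face of $\operatorname{STAB}(\Gamma)$.*

## 6 Conclusion and Future Directions

For sparse designs, one parameter decides whether the estimation of a non-parametric choice model can encode NP-hard problems of polynomial size. The same parameter decides whether the choice polytope needs linear programs of size $2^{N^{\Omega(1)}}$. It is the treewidth of the incidence graph.

Three questions remain. First, the dichotomy does not locate the boundary of polynomial time when the treewidth lies between $\log N/\log\log N$ and $N^{o(1)}$. If $G_{\mathcal A}$ has bounded degree and treewidth $k$, then Fact 2.2 and Section 5 give $\operatorname{xc}(X(\mathcal A))\ge2^{\Omega(k^{1/40})}$ regardless of $N$. We do not know whether such a bound holds for all sparse designs, and the exponent $\gamma$ that we obtain is very small.

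Second, dense designs have other sources of tractability, as Example 3.5 shows, and we have not classified them. Third, our lower bound for (1) concerns inverse polynomial accuracy. The approximation scheme of [8] shows that the classification at a fixed accuracy must be different.

## References

[1] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. *Operations Research Letters*, 47(1):47–51, 2019.

[2] D. Avis and H.R. Tiwary. On the extension complexity of combinatorial polytopes. *Mathematical Programming*, 153:95–115, 2015.

[3] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. In *Conference on Learning Theory*, 2015.

[4] D. Bertsimas and V.V. Mišić. Data-driven assortment optimization. Working paper, 2015.

[5] H.L. Bodlaender, P.G. Drange, M.S. Dregi, F.V. Fomin, D. Lokshtanov, and M. Pilipczuk. A $c^kn$ 5-approximation algorithm for treewidth. *SIAM Journal on Computing*, 45(2):317–378, 2016.

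[6] É. Bonnet, J. Hodor, T. Korhonen, and T. Masařík. Treewidth is polynomial in maximum degree on weakly sparse graphs excluding a planar induced minor. arXiv:2312.07962.

[7] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *Uncertainty in Artificial Intelligence*, 2008.

[8] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Approximating a RUM from distributions on $k$-slates. In *Artificial Intelligence and Statistics*, 2023.

[9] M. Chudnovsky, J. Codsi, D. Fischer, and D. Lokshtanov. Induced minors and subpolynomial treewidth. arXiv:2512.18835.

[10] M. Chudnovsky, S. Hajebi, and S. Spirkl. Induced subgraphs and tree decompositions XVI. Complete bipartite induced minors. Preprint, 2024.

[11] J. Chuzhoy and Z. Tan. Towards tight(er) bounds for the excluded grid theorem. *Journal of Combinatorial Theory, Series B*, 146:219–265, 2021.

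[12] A. Del Pia and A. Khajavirad. Beyond hypergraph acyclicity: Limits of tractability for pseudo-Boolean optimization. arXiv:2410.23045.

[13] X. Du, A. Girão, Z. Hunter, R. McCarty, and A. Scott. Induced $C_4$-free subgraphs with large average degree. arXiv:2307.08361.

[14] V.F. Farias, S. Jagabathula, and D. Shah. A nonparametric approach to modeling choice with limited data. *Management Science*, 59(2):305–322, 2013.

[15] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[16] M. Grötschel, M. Jünger, and G. Reinelt. On the acyclic subgraph polytope. *Mathematical Programming*, 33:28–42, 1985.

[17] N. Ho-Nguyen and F. Kılınç-Karzan. Dynamic data-driven estimation of non-parametric choice models. arXiv:1702.05702, version of February 2017.

[18] S. Jagabathula and P. Rusmevichientong. The limit of rationality in choice modeling: Formulation, computation, and implications. *Management Science*, 65(5):2196–2215, 2019.

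[19] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53:397–401, 2015.

[20] T. Korhonen. Grid induced minor theorem for graphs of small degree. *Journal of Combinatorial Theory, Series B*, 160:206–214, 2023.

[21] D. Kühn and D. Osthus. Induced subdivisions in $K_{s,s}$-free graphs of large average degree. *Combinatorica*, 24:287–304, 2004.

[22] D. Lichtenstein. Planar formulae and their uses. *SIAM Journal on Computing*, 11(2):329–343, 1982.

[23] W. Mader. Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 37:86–97, 1972.

[24] R.K. Martin, R.L. Rardin, and B.A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1):127–138, 1990.

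[25] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

[26] N. Robertson, P. Seymour, and R. Thomas. Quickly excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 62:323–348, 1994.

[27] R. Thomas and P. Wollan. An improved linear edge bound for graph linkages. *European Journal of Combinatorics*, 26:309–324, 2005.

[28] G. van Ryzin and G. Vulcano. A market discovery algorithm to estimate a general class of nonparametric choice models. *Management Science*, 61(2):281–300, 2015.

## A Proofs

We prove Theorem 3.1 first, then the results of Sections 4 and 5, and finally Theorem 3.3 and Corollary 3.4.

**Proof of Theorem 3.1.** Add to $G_{\mathcal A}$ a vertex $*$ that stands for $\mathcal C$ and is adjacent to all assortments. The new graph $G^+$ has treewidth at most $k+1$. A *layout* is an item $c\in\mathcal C$ together with a linear order of $V(G^+)$ in which each assortment is preceded by exactly one of its neighbors. We regard that neighbor as the choice from the assortment, reading $*$ as $c$.

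The choice vectors of layouts are exactly the vectors $a(\sigma)$. Given $\sigma$, let $c$ be its best common item, put $*$ in the position of $c$, and insert each assortment just after its best item. Conversely, given a layout, rank $c$ and the products in its order and put all other items last.

By [5], in time $2^{O(k)}N$ we can find a rooted binary tree decomposition of $G^+$ with $O(N)$ nodes and bags of size $O(k)$. Assign each edge to one node whose bag contains it. A *state* of a node consists of an item $c\in\mathcal C$, a linear order of the bag, and one bit for each assortment in the bag. A *configuration* at a node $\tau$ consists of states for $\tau$ and its children such that:

- they have the same $c$, and their orders agree on shared vertices;
- the bit of an assortment $j$ at $\tau$ equals the sum of its bits at the children, plus the number of edges $ij$ assigned to $\tau$ with $i$ before $j$;
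- this bit is 1 if $\tau$ is the topmost node containing $j$.

Each node has at most $2^{O(k\log k)}|\mathcal C|$ configurations. A *selection* is a choice of states that forms a configuration at every node.

Every layout gives a selection. For the converse, note that two linear orders that agree on the intersection of their ground sets have a common extension. Adding bags from the root downwards, we can therefore extend the orders of a selection to $V(G^+)$. The bits ensure that the result is a layout. Its choice vector is a sum of contributions, each determined by the state of one node. Dynamic programming now solves (2).

For the linear program we follow the approach of [24]. Introduce a probability distribution on the configurations at each node. Require each child and its parent to induce the same distribution on the state of the child. Given a feasible solution, sampling from the root downwards produces a random selection with these marginals. Hence the system projects onto $X(\mathcal A)$, and (1) is a linear program over it. To decompose a solution into rankings, repeatedly subtract the largest possible multiple of a selection contained in its support. Each step makes another variable zero. □

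**Proof of Lemma 4.2.** Throughout, $N$ is large in terms of $\delta$. Put
$$q=\lfloor N^{\delta/10}\rfloor,\qquad R=\lceil30/\delta\rceil,\qquad \mu=q^{1/(10R+10)},\qquad w=\lfloor\mu^{1/8}\rfloor.$$
Then $q^{R/2}>N$. Fix an integer $b$, depending only on $\delta$, with $\mu^{b/2}\ge N^2$. Let $c=16b$, and choose $\eta>0$ so that
$$N^\eta\le\min\{q^{1/4},\ w/(8b)-1\}.$$
We say that a vertex *sees* a path if it lies on the path or has a neighbor on it.

*Step 1: a system of paths.* By Fact 2.1, $G$ has a $q\times q$ grid minor. Let $C_i$ be the union of its branch sets in row $i$ and column $i$, and pick $s_i$ in the branch set at position $(i,i)$. For $i<j$ there is an $s_i$–$s_j$ path inside $C_i\cup C_j$. No vertex lies on more than $2q$ of these paths.

Among all systems $\{P_{ij}\}_{i<j}$ of $s_i$–$s_j$ paths, choose one that minimizes $\Phi=\sum_v2^{\ell(v)}$, where the *load* $\ell(v)$ is the number of paths containing $v$. Then $\Phi\le N2^{2q}$, so every load is at most $3q$. Every path is induced, since a shortcut would decrease $\Phi$. Moreover,
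$$\text{each vertex $x$ has at most four neighbors of load at least $\ell(x)$ on each $P_{ij}$.}\tag{3}$$
This is clear if $x$ lies on $P_{ij}$. Otherwise, if there were five, we could reroute $P_{ij}$ through $x$ between the first and the last. This would add $2^{\ell(x)}$ to $\Phi$ and remove at least $3\cdot2^{\ell(x)-1}$, contradicting minimality.

*Step 2: thin families.* Consider an indexed family of subpaths of the paths $P_{ij}$. Call it *thin* if every vertex lying on a member sees at most $4b$ members. Its *touching graph* $T$ joins two members when they touch. We claim that a thin family with $\operatorname{tw}(T)\ge(w-1)/2$ gives outcome (ii).

Let $G'$ be induced by the union of the family. In any subgraph of $G'$, a vertex of least load has degree at most $16b$ by (3). So $G'$ is $c$-degenerate.

Let $F$ be a star forest of $G'$. Each vertex of $G'/F$ represents a vertex of $G'$ together with some of its neighbors, and so meets at most $4b$ members. In a tree decomposition of $G'/F$, replace each vertex by the members that it meets. Members are connected, and touching members meet equal or adjacent vertices of $G'/F$. The result is therefore a tree decomposition of $T$. Hence
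$$\operatorname{tw}(T)+1\le4b\,(\operatorname{tw}(G'/F)+1),$$
which proves the claim.

*Step 3: removing popular vertices.* For a vertex set $Y$, a *$Y$-segment* is a component of some $P_{ij}-Y$. Segments from different paths are counted separately. There are at most $q^2+3q|Y|$ of them.

For $r\in[R+1]$, let $\Delta_r=q^2/\mu^r$, so that $\Delta_r\ge q^{19/10}$. We define sets $\emptyset=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_{R+1}$. To obtain $Y_r$, start from $Y=Y_{r-1}$. As long as some vertex outside $Y$ sees at least $\Delta_r$ of the $Y$-segments, add one such vertex to $Y$. At the end, each vertex outside $Y_r$ sees fewer than $\Delta_r$ of the $Y_r$-segments. We distinguish two cases.

*Case 1: $|Y_1|\le\sqrt q$.* Label the vertices of the $w\times w$ grid independently and uniformly from $[q]$. Assign the path $P_{ij}$ to each grid edge with distinct labels $i$ and $j$. Call an edge *faulty* if its labels coincide or its path meets $Y_1$. This has probability at most $(q+6q^{3/2})/q^2\le7/\sqrt q$. There are fewer than $2w^2$ edges, so with probability $1-o(1)$ none is faulty.

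Fix $x\notin Y_1$. A path that avoids $Y_1$ is a $Y_1$-segment. So the probability that a given edge is not faulty and has a path seen by $x$ is at most $2\Delta_1/q^2=2/\mu$. The grid edges split into four matchings, and these events are independent within a matching. The probability that $b$ of them occur in a given matching is at most
$$(2w^2/\mu)^b\le\mu^{-b/2}\le N^{-2}.$$
By a union bound, some labeling gives a thin family indexed by the grid edges.

Paths assigned to edges with a common end intersect. Replacing each member by the two ends of its edge thus turns a tree decomposition of $T$ into one of the grid. The grid has treewidth $w$, so $w+1\le2(\operatorname{tw}(T)+1)$, and Step 2 applies.

*Case 2: $|Y_1|>\sqrt q$.* Since $q^{R/2}>N$, there is $r\in[R]$ with $|Y_{r+1}|\le\sqrt q\,|Y_r|$. Put $M=|Y_r|$, so that $M>\sqrt q$. From now on, a *segment* is a $Y_{r+1}$-segment. There are at most $4q^{3/2}M$ segments.

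For $x\in Y_r$, let $d(x)$ be the number of vertices of $Y_{r+1}$ equal or adjacent to $x$. When $x$ was added, it saw at least $\Delta_r$ of the $Y$-segments for some $Y\subseteq Y_{r+1}$. On each of these, pick a vertex equal or adjacent to $x$. At most $3q\,d(x)$ of the picks lie in $Y_{r+1}$, and the other picks lie on distinct segments. So $x$ sees at least $\Delta_r-3q\,d(x)$ segments.

As $G$ is $q^{1/4}$-degenerate,
$$\sum_{x\in Y_r}d(x)\le M+2q^{1/4}|Y_{r+1}|\le3q^{3/4}M.$$
Hence at least $M/2$ vertices of $Y_r$ have $d(x)\le6q^{3/4}$. Call them *good*. Each good vertex sees at least $\Delta_r-18q^{7/4}\ge\Delta_r/2$ segments.

Sample the segments independently, each with probability $\theta=\sqrt\mu/\Delta_r$. Each of the following holds with probability $1-o(1)$.

- The sample is thin. Indeed, a vertex outside $Y_{r+1}$ sees $b$ or more sampled segments with probability at most $(\theta\Delta_{r+1})^b=\mu^{-b/2}\le N^{-2}$.
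- Every good vertex sees at least $\sqrt\mu/4$ sampled segments, by the Chernoff bound.
- At most $M/(4w)$ segments are sampled. This follows from Markov's inequality, since the expected number is at most $4M\sqrt\mu\,q^{-2/5}=o(M/w)$.

Fix such a sample. If its touching graph has treewidth at least $w$, then Step 2 applies. Otherwise the touching graph has a proper coloring with $w$ colors. Each good vertex then sees at least $\sqrt\mu/(4w)\ge w$ sampled segments of some one color. At least $M/(4w)$ good vertices agree on this color and lie on the same side of $G$.

Let $Y$ be the set of these vertices, and let $\mathcal P$ be the sampled segments of that color. Then $(Y,\mathcal P)$ is a constellation. Its contact graph has at least $w|Y|$ edges and at most $2|Y|$ vertices, so its density is at least $w\ge N^\eta$. □

**Proof of Lemma 4.3.** We apply Lemma 4.2 a number of times that depends only on $\delta$, always to induced subgraphs. If outcome (i) ever occurs we are done, so assume that it does not.

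The first application gives a $c$-degenerate induced subgraph $G_0$ of treewidth at least $N^{\delta_0}$, for some constant $\delta_0>0$. Orient $G_0$ with out-degrees at most $c$, and number the edges leaving each vertex. Group the edges by their number and by the side containing their tail. This partitions $E(G_0)$ into star forests $F_1,\dots,F_{2c}$.

Suppose that $G_{i-1}$ is an induced subgraph of $G_0$ with treewidth at least $N^{\delta_{i-1}}$. It is $c$-degenerate, so Lemma 4.2 applies and gives an induced subgraph $G'$ and a constant $\eta'>0$. Let $F=F_i\cap E(G')$. By Fact 2.1, $G'/F$ has a connected subgraph $J$ of maximum degree 3 and treewidth at least $N^{\delta_i}$, where $\delta_i=\eta'/11$.

For each edge of $J$, choose a corresponding edge of $G'$. Let $G_i$ be induced by the ends of the chosen edges, together with the centers of the stars of $F$ that contain those ends. Then $J$ is a minor of $G_i$, and each star keeps at most three leaves. So $F_i\cap E(G_i)$ has maximum degree at most 3.

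After $2c$ rounds, $G_{2c}$ has maximum degree at most $6c$ and treewidth at least $N^{\delta_{2c}}$. Take $\eta$ to be the least of the exponents encountered. □

**Proof of Lemma 4.4.** Let $(Y,\mathcal P)$ be the constellation. Let $U$ be the set of vertices on its paths that have more than $2t$ neighbors in $Y$. The number $e$ of edges between $U$ and $Y$ satisfies $2t|U|\le e\le t(|U|+|Y|)$. Hence $|U|\le|Y|$ and $e\le2t|Y|$.

Deleting $U$ splits $\mathcal P$ into a family $\mathcal P'$ of at most $|\mathcal P|+|Y|$ paths. The contact graph of $(Y,\mathcal P')$ has at most $2(|Y|+|\mathcal P|)$ vertices. Its number of edges is at least
$$\tfrac12t^6(|Y|+|\mathcal P|)-2t|Y|\ge\tfrac14t^6(|Y|+|\mathcal P|).$$
So $(Y,\mathcal P')$ has density at least $t^6/4$.

Let $K$ be the graph on $Y$ that joins two hubs if they have neighbors at distance at most 20 along a member of $\mathcal P'$. Put $\kappa=\lfloor t^5/4\rfloor$. If $K$ is $\kappa$-colorable, keep the color class incident with the most contact edges. This gives a spaced constellation of density at least $t$.

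Otherwise $K$ has a subgraph $K'$ of minimum degree at least $\kappa$. Let $\nu$ be its number of vertices. For each edge of $K'$, choose a *link*: a shortest subpath of a member of $\mathcal P'$ that contains a neighbor of each of the two hubs. A link has at most 21 vertices, and together with its two hubs it induces a path.

Put $B=42t$. Each link is adjacent to at most $B$ hubs. All links touching a given link lie in a subpath with at most 63 vertices, which is adjacent to at most $3B$ hubs. So there are at most $9B^2/2$ such links, counting the given one. We can therefore choose greedily at least $\kappa\nu/(9B^2)$ links of which no two touch.

Keep each vertex of $K'$ independently with probability $1/B$. A chosen link *survives* if its two hubs are kept and no other hub adjacent to it is kept. This has probability at least $B^{-2}(1-1/B)^{B-2}\ge1/(3B^2)$. The expected number of surviving links is thus at least $\kappa\nu/(27B^4)$, which exceeds $t\nu/B$ for large $t$.

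So in some outcome the surviving links outnumber the kept hubs by a factor of more than $t$. These links and hubs induce a proper subdivision of a graph with more than $t$ edges per vertex. Such a graph has treewidth at least $t$. □

**Proof of Theorem 4.1.** Let $\eta_1$ be the exponent from Lemma 4.3, and put $\eta=\eta_1/70$. If that lemma gives a subgraph of bounded degree, Fact 2.2 gives the grid. Otherwise, apply Lemma 4.4 with $t=\lfloor N^{\eta_1/6}\rfloor$. We obtain the required spaced constellation, or an induced proper subdivision of a graph $J$ with $\operatorname{tw}(J)\ge t$.

In the latter case every minor of $J$ is an induced minor of $G$, because an edge of $J$ can be deleted by deleting its subdividing vertices. Fact 2.1 then gives the grid. □

**Proof of Lemma 5.1.** An inner assortment of a wire, other than the pivot, has an *inward* neighbor on the side of the pivot and an *outward* neighbor on the other side. We forbid the following choices:

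- from a pivot, every item except its two neighbors on the wire;
- from any other inner assortment, its inward neighbor, and every item other than 1 that lies on no wire.

Setting these coordinates to zero defines a face of $X(\mathcal A)$. Its vertices come from the rankings that make no forbidden choice. For such a ranking $\sigma$, let $I(\sigma)$ be the set of $v$ for which item 1 is chosen from $z_v$. It suffices to show that the sets $I(\sigma)$ are exactly the stable sets of $\Gamma$.

*Every $I(\sigma)$ is stable.* Consider a wire $Q$. Let $J$ consist of item 1 and all products joined by a chord to an assortment on $Q$. By (W3), the pivot contains $J$, and no member of $J$ lies on $Q$. The choice from the pivot is one of its neighbors $i$ on $Q$, so $i$ beats every member of $J$.

Move from the pivot past $i$. If the next assortment is an inner one, the choice from it is at least as good as $i$ and so is not in $J$. The only permitted choice left is its outward neighbor, which therefore also beats all of $J$. Continuing in this way, we reach a product that beats item 1 and belongs to an end of $Q$. So the two ends of the edge are not both in $I(\sigma)$.

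*Every stable set $I$ occurs.* Each product on a wire lies between the pivot and one probe, which we call its *owner*. By (W1), the owner and the distance to it along the wire do not depend on the wire. Call the product *active* if its owner is $z_v$ with $v\notin I$.

Rank the active high products first, then the active low products, then item 1, and then everything else. Within each of the first two groups, put products closer to their owners first. We check that no forbidden choice is made.

- Items other than 1 that lie on no wire are ranked below item 1, so they are never chosen.
- Since $I$ is stable, every pivot has an active neighbor on its wire. If the pivot has a chord, then by (W3) this neighbor is high and the product on the chord is low. So the choice is a neighbor on the wire.
- At any other inner assortment, both neighbors on the wire have the same owner. If they are inactive, item 1 beats the inward one. If they are active, the outward one beats it, by (W2) and the order within groups.

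Finally, $z_v$ has no chords, so its only products on wires are those that follow it on its own wires. There is at least one, and they are active exactly when $v\notin I$. Hence $I(\sigma)=I$. □

**Proof of Lemma 5.2.** In each case we first find a subgraph $W$ of $G_{\mathcal A}$ that is a subdivision of $H$, with branch vertices $b_v$. If $b_v$ is an assortment, we put $z_v=b_v$. Otherwise $z_v$ is a neighbor of $b_v$ in $W$.

Each subdivided edge then gives a *route* between two of the assortments $z_v$. At an end $b_v$ that is a product, we delete $b_v$ if the next vertex is $z_v$, and extend the path by $z_v$ if it is not. The routes cover all edges of $W$ and meet only as (W1) permits. We choose an even number of further probes on each route, with consecutive probes at distance at least 4. They cut the routes into the wires of an even subdivision of $H$. It remains to find $W$, make these choices, and check the conditions on chords and labels.

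*Case 1: a grid.* Let $H'$ be obtained by subdividing every edge of $H$ nine times. It has at most $15h$ vertices, so it is a minor of the $210h\times210h$ grid. A proper subdivision of that grid is an induced subgraph of the $420h\times420h$ grid. Hence $H'$ is an induced minor of $G_{\mathcal A}$. Let $T_v$ be the branch set of $v\in V(H)$.

For each edge $vw$ of $H$, take a shortest path from $T_v$ to $T_w$ through the nine corresponding branch sets. Let $u_1,\dots,u_\ell$ be its inner vertices, so that $\ell\ge9$. They induce a path. Only $u_1$ has a neighbor in $T_v$, and only $u_\ell$ has one in $T_w$. Add $u_1$ to $T_v$ and $u_\ell$ to $T_w$. Call $u_2$ a *terminal* of $v$, and $u_{\ell-1}$ a terminal of $w$.

Now shrink each $T_v$ to a minimal set that induces a connected graph together with the terminals of $v$. In this graph the terminals have degree 1. By minimality, every other vertex is a cut vertex, and every component left by its removal contains a terminal. A 2-connected block would have at least four vertices, since the graph is bipartite. Each of them would cut off a different terminal, but there are at most three terminals. So the graph is a tree whose leaves are the terminals. Let $b_v$ be its vertex of degree 3, or any of its vertices if it is a path.

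These trees and the paths $u_2,\dots,u_{\ell-1}$ form an induced subdivision $W$ of $H$, in which every subdivided edge has length at least 6. The routes have length at least 4, and there are no chords. Use no further probes, choose the pivots arbitrarily, and label all products high.

*Preparation for constellations.* We claim that the contact graph contains a subdivision $H^*$ of $H$ with all branch vertices on a prescribed side. Moreover, each subdivided edge has inner vertices on both sides.

By Fact 2.3, the contact graph has a $16h$-connected subgraph. In it, choose $h$ branch vertices on the prescribed side. For each incidence of a vertex and an edge of $H$, choose a neighbor of the corresponding branch vertex, with all these neighbors distinct. Deleting the branch vertices leaves a $15h$-connected graph. As $H$ has at most $3h/2$ edges, Fact 2.3 joins the appropriate pairs of neighbors by disjoint paths. This proves the claim.

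*Case 2: the hubs are products.* Take $H^*$ with branch vertices in $Y$. Each member of $\mathcal P$ in $H^*$ lies between two hubs. Replace it by a *link*, that is, a minimal subpath containing a neighbor of each of them. The links and the hubs of $H^*$ form $W$.

Call an assortment on a link *marked* if it contains a hub of $W$. By spacing, it contains exactly one. Both ends of a link are marked, and by minimality their hubs mark nothing else on that link. The chords are precisely the edges from hubs to marked assortments that are not ends of links.

On each link, group the marked assortments into maximal runs of consecutive ones with the same hub. Consecutive runs are separated by a stretch of length more than 20. Place a probe at distance 6 from the start of each stretch. If a route receives an odd number of probes, place one more at distance 10 from the start of one of its stretches. No probe has a chord.

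Label the hubs low and all other products high. There are three kinds of wire.

- A wire that passes through a hub contains only one hub, and none of its assortments has a chord. Take as its pivot a neighbor of the hub that is not a probe. Then (W2) holds.
- A wire whose assortments have chords lies inside a link and contains exactly one run. All its products are high, and all its chords lead to one hub. Take as its pivot any assortment of the run. Then (W3) holds.
- Any other wire has only high products and no chords. Choose its pivot arbitrarily.

*Case 3: the hubs are assortments.* Take $H^*$ with branch vertices in $\mathcal P$. For each edge of $H^*$, choose a product that lies on the path and belongs to the hub. Call it a *tap*. Each path in $H^*$ has two or three taps, which are more than 20 apart. Replace the path by its minimal subpath containing them. These subpaths, the hubs of $H^*$, and the edges from the hubs to their taps form $W$.

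On the path that represents $v$, let $b_v$ be the middle tap if there are three, and either tap if there are two. Let $z_v$ be a neighbor of $b_v$ on the subpath. Every tap that is not one of the $b_v$ is an end of its subpath, and we make its neighbor on that subpath a probe.

Each route traverses a subpath that represents no vertex of $H$. If the route has received an odd number of further probes, add one at distance 9 from an end of this subpath.

Each hub is now the middle vertex of a wire of length 4, whose two products are taps. Make the hub the pivot of that wire, and choose the other pivots arbitrarily. Label the taps high and all other products low.

A tap is next to a probe on every wire containing it, so (W2) holds. Every chord joins a hub to a product on a subpath, so no probe has a chord. That product is not a tap, because by spacing a tap belongs to no hub except its own. It is therefore low, and (W3) holds. □

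**Proof of Lemma 5.3.** For $i<j$ in $[t]$, express $x_{ij}=x_ix_j$ by the clauses
$$(\neg x_{ij}\vee x_i),\qquad(\neg x_{ij}\vee x_j),\qquad(x_{ij}\vee\neg x_i\vee\neg x_j).$$
By Fact 2.5, we may pass to a planar formula with $O(t^4)$ clauses.

Replace each variable $x$ that occurs $r$ times by a cycle of length $4r$, with vertices labeled alternately $x$ and $\neg x$. Replace each clause by a clique with one vertex per literal. Join that vertex to a cycle vertex labeled with the opposite literal. We use distinct cycle vertices, in the cyclic order given by the planar embedding. The resulting graph $H_t$ is planar, and all its degrees are 2 or 3.

A stable set contains at most half of each variable cycle and at most one vertex of each clause clique. Consider the face on which all these bounds are tight. A stable set on this face selects one label on each cycle, and hence a truth assignment. It can also contain a vertex of every clique exactly when that assignment satisfies the formula. Projecting onto one positively labeled vertex for each original variable gives $\operatorname{COR}(t)$.

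Now let $\Gamma$ be an even subdivision of $H_t$, and write $\xi$ for a point of $\operatorname{STAB}(\Gamma)$. On each subdivided edge $v=v_0,v_1,\dots,v_{2r},w$, make the inequalities $\xi(v_{i-1})+\xi(v_i)\le1$ tight for $i\in[2r]$. Then $\xi(v_{2r})=\xi(v)$, so the last edge imposes exactly $\xi(v)+\xi(w)\le1$. This face projects onto $\operatorname{STAB}(H_t)$, and the lemma follows. □

**Proof of Theorem 3.3.** Let $\eta$ be given by Theorem 4.1. We will take $\gamma\le\eta$. If $G_{\mathcal A}$ is $N^\eta$-degenerate, that theorem applies.

If it is not, then it has no $K_{s,s}$ subgraph and has an induced subgraph of minimum degree greater than $N^\eta$. By Fact 2.4, it contains an induced subdivision of $K_r$ with $r\ge N^{\Omega(1)}$. Keep the branch vertices on the side that contains more of them, together with the paths joining them. This gives an induced proper subdivision of a complete graph on at least $r/2$ vertices. So $G_{\mathcal A}$ has a square grid of side $\lfloor\sqrt{r/2}\rfloor$ as an induced minor.

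In both cases there is $\eta'>0$, depending only on $\delta$ and $s$, such that $G_{\mathcal A}$ has an induced grid minor of side at least $N^{\eta'}$ or a spaced constellation of density at least $N^{\eta'}$. Put $\gamma=\min\{\eta,\eta'/5\}$ and $t=\lceil N^\gamma\rceil$. For large $N$, Lemma 5.2 gives a wiring of an even subdivision $\Gamma$ of $H_t$. Lemmas 5.1 and 5.3 then give the required face, and Fact 2.6 gives the bound on the extension complexity.

To describe the face by one inequality, consider three integer affine functions on the vertices of $X(\mathcal A)$:

- $g_1$ is the number of forbidden choices in the proof of Lemma 5.1;
- $g_2$ is the total slack of the inequalities made tight on subdivided edges in the proof of Lemma 5.3;
- $g_3$ is the total slack of the bounds on cycles and cliques in the same proof.

We have $g_1\ge0$ everywhere, $g_2\ge0$ where $g_1=0$, and $g_3\ge0$ where $g_1=g_2=0$. Also $|g_2|,|g_3|\le N$. Therefore
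$$g:=(N+1)^2g_1+(N+1)g_2+g_3$$
vanishes on the vertices of our face and is at least 1 on all other vertices. The coordinates in $g_1$ are distinct from those in $g_2$ and $g_3$, and $\Gamma$ has maximum degree 3. So the coefficients of $g$ are at most $(N+1)^2$ in absolute value. □

**Proof of Corollary 3.4.** Part (a) follows from Theorem 3.1. In part (b), there is $\delta>0$ such that designs of arbitrarily large size have treewidth at least $N^\delta$. By Condition 2.1, Theorem 3.3 applies to all of them that are large enough. Fix one, and put $t=\lceil N^\gamma\rceil$. The advice consists of the design, the function $g$ above, and the coordinates of the projection.

For a graph $([t],E)$, the size of a cut is the linear function
$$\phi=\sum_{ij\in E}(x_i+x_j-2x_{ij})$$
on $\operatorname{COR}(t)$. Read it as a function of the corresponding coordinates of $X(\mathcal A)$. It is at most $t^2$ on every 0–1 vector. So $\phi-(t^2+1)g$ is negative at every vertex outside the face, and its maximum over $X(\mathcal A)$ is the size of a maximum cut. Up to an additive constant, this is an instance of (2) with integer weights $y$ of magnitude $N^{O(1)}$.

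For the estimation problem, let $\Pi$ be the product of simplices in which the data lie, so that $X(\mathcal A)\subseteq\Pi$. If $x\in X(\mathcal A)$ attains $\rho(p)$, then $\langle y,p\rangle\le\langle y,x\rangle+\|y\|_\infty\rho(p)$. Hence
$$\min_{p\in\Pi}\big\{\|y\|_\infty\,\rho(p)-\langle y,p\rangle\big\}=-\max_{x\in X(\mathcal A)}\langle y,x\rangle.$$
The function on the left is convex and $N^{O(1)}$-Lipschitz. After the no-buy coordinates are eliminated, $\Pi$ is full-dimensional, with polynomially bounded diameter and inverse inradius. By Fact 2.7, polynomially many values of $\rho$, each to accuracy $N^{-O(1)}$, determine the minimum to within $1/3$ with high probability. Since the minimum is an integer, they determine it exactly. Finally, repetition reduces the failure probability below $2^{-t^2}$, so one choice of random bits works for all graphs on $[t]$ and can be included in the advice. □
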